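# A Midpoint Proof of Convergence for Logarithm-Barrier-Based Multipath Traffic Management

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multipath protocol LBMP of Xu, Liu, Liu, and Zhang is derived from a synchronous price iteration. Their main theorem states that, for a small constant stepsize, every limit point of this iteration is primal-dual optimal. We prove the theorem by evaluating the Lagrangian at the midpoint of two consecutive allocations and completing a square. The proof differentiates neither the utilities nor the dual function, and it invokes no theorem on gradient methods or on the existence of multipliers. It assumes only positive barrier parameters and concave continuous utilities on bounded rate intervals, which is less than the original theorem assumes. If the problem is feasible, the entire sequence converges. A two-link example shows that the explicit stepsize threshold in the original proof is too large, and we supply a valid one.

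**Index Terms**—Network utility maximization, multipath routing, logarithm barrier, dual algorithm, convergence.

## 1 Introduction

A network can coordinate its traffic through prices. Each source chooses its rates in view of the prices along its paths, and each link adjusts its price in view of its load. When a source has several paths, a small price change can move all of its traffic from one path to another, so the process may oscillate.

Xu, Liu, Liu, and Zhang [1] counter this with logarithmic barriers on the path rates and on the spare capacities. Their main result [1, Theorem 4] concerns the resulting synchronous, delay-free algorithm. For a sufficiently small stepsize and any nonnegative initial prices, all limit points of the rates and prices are primal-dual optimal. Their proof computes the Hessian of the dual function by implicit differentiation, bounds its norm, and applies a convergence theorem for gradient projection.

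In this paper, we obtain the theorem from two elementary observations. First, an allocation that is best at given prices is at least as good as its midpoint with any other allocation, and the barriers give that midpoint a quadratic advantage. Second, for a small stepsize the link barriers keep the prices nonnegative by themselves, so the projection in the price update never acts. Together, these facts show that every step lowers the dual function by at least a fixed multiple of the squared excess load.

Section 2 sets up the model and reviews the known proofs. Sections 3 and 4 contain the whole of our proof, namely Lemma 1 and Theorem 2. Section 5 collects supplementary results, and Section 6 concludes.

## 2 Background and Related Work

We first fix the notation and assumptions, and then describe the arguments closest to ours.

### 2.1 Network Model

There are finitely many links $l$, sources $s$, and paths $j$. Link $l$ has capacity $c_l>0$. Every source has at least one path. Every path contains at least one link and belongs to exactly one source, written $j\in s$. Set $H_{lj}=1$ if path $j$ uses link $l$, and $H_{lj}=0$ otherwise.

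Path $j$ carries rate $z_j$. The link loads are therefore $\mathbf{Hz}$, and source $s$ has total rate $x_s=\sum_{j\in s}z_j$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

Except in Section 5.3, we assume the following condition.

**C:** The rate $x_s$ is restricted to a bounded interval $I_s$, either $[m_s,M_s]$ with $0<m_s\le M_s$ or $(0,M_s]$ with $M_s>0$. The utility $U_s$ is concave and continuous on $I_s$.

Condition C1 of [1] takes $I_s=[m_s,M_s]$ and requires $U_s$ to be increasing, strictly concave, and twice continuously differentiable there. It thus implies C. The curvature condition C2 of [1] will not be needed.

### 2.2 Convergence of Price Updates: An Overview

Price-based rate control was developed by Kelly, Maulloo, and Tan [2] and by Low and Lapsley [3]. For multiple paths, Lin and Shroff [4] stabilize the iteration with proximal terms, while [1] adopts the logarithmic path terms motivated by Han et al. [5]. We know of three ways to prove a theorem of the present kind.

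*The dual Hessian.* The proof in [1] follows [3], [6]. It shows that the dual function is differentiable, obtains a Lipschitz constant for its gradient from the Hessian, and cites [7, Proposition 2.3.2].

*The smooth dual.* The Hessian can be avoided, because strong concavity of the primal objective makes the dual gradient Lipschitz; see [8] and [9, Lemma 7]. One still needs the differentiability of the dual function and the convergence theory of gradient projection.

*Uzawa's argument.* The shortest earlier proof known to us is the textbook analysis of Uzawa's method [10], [11]. It first obtains a saddle point from a multiplier theorem and identifies it as a fixed point of the projected update. It then adds two first-order optimality conditions to show that the distance to the optimal prices decreases. A further step identifies the limit points of the prices.

Table 1 shows the sense in which our proof is simpler than each of these.

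**TABLE 1. Ingredients of the Convergence Proofs**

| Ingredient | Dual Hessian | Smooth dual | Uzawa | This paper |
|---|---|---|---|---|
| Second derivatives of the utilities | yes | no | no | no |
| First-order conditions for the sources | yes | yes | yes | no |
| Existence and Lipschitz continuity of the dual gradient | yes | yes | no | no |
| Convergence theorem for gradient projection | yes | yes | no | no |
| Existence of a saddle point in advance | no | no | yes | no |

The ideas that we retain are classical. Lemma 1 is an instance of the quadratic decay of a strongly concave function away from its maximizer, and (10) below is the familiar sufficient-decrease inequality of gradient methods. The closest calculation is that of Yu and Neely [9, Corollary 1 and Lemma 4], who also combine quadratic decay with a completed square. They compare each iterate with the optimum, obtain bounds for running averages, and use an assumed multiplier to control constraint violations. We compare each iterate with its successor and remove the projection, so that no optimum or multiplier is needed in advance.

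## 3 Barrier-Based Utility Maximization

This section recalls the optimization problem of [1] and proves the one lemma that we need.

### 3.1 Primal Problem

Fix barrier parameters $\mu>0$ and $w_l>0$. Call $\mathbf z$ *admissible* if all $z_j>0$ and all $x_s\in I_s$. An *allocation* is a pair $\mathbf u=(\mathbf z,\mathbf y)$ in which $\mathbf z$ is admissible and the effective capacities satisfy $0\le y_l<c_l$. The allocations form a nonempty bounded convex set $\Omega$. Define the objective and the excess load by

$$
f(\mathbf u)=\sum_sU_s(x_s)+\mu\sum_j\ln z_j+\sum_lw_l\ln(c_l-y_l),\qquad \mathbf g(\mathbf u)=\mathbf{Hz}-\mathbf y. \tag{1}
$$

The primal problem [1, (5)] is

$$
\underset{\mathbf u\in\Omega}{\text{maximize}}\ \ f(\mathbf u)\qquad\text{subject to}\quad \mathbf g(\mathbf u)\le\mathbf 0. \tag{2}
$$

The function $f$ is continuous, and the logarithms make it strictly concave. Each of its terms is bounded above on $\Omega$, so a lower bound on $f$ keeps all $z_j$ and $c_l-y_l$ away from zero. Hence *the sets $\{\mathbf u\in\Omega:f(\mathbf u)\ge\alpha\}$ are compact.*

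### 3.2 Dual Problem

For link prices $\mathbf p\ge\mathbf 0$, let

$$
L(\mathbf u,\mathbf p)=f(\mathbf u)-\mathbf p^T\mathbf g(\mathbf u),\qquad D(\mathbf p)=\max_{\mathbf u\in\Omega}L(\mathbf u,\mathbf p). \tag{3}
$$

The dual problem is to minimize $D$ over $\mathbf p\ge\mathbf 0$. Every feasible $\mathbf u$ satisfies $f(\mathbf u)\le L(\mathbf u,\mathbf p)\le D(\mathbf p)$. Consequently, *a feasible $\mathbf u^*$ and prices $\mathbf p^*\ge\mathbf 0$ with $D(\mathbf p^*)\le f(\mathbf u^*)$ are both optimal.*

Since $\mathbf g$ is bounded, the compactness above shows that the maximum in (3) is attained. By strict concavity the maximizer $\mathbf u(\mathbf p)$ is unique. The maximization separates, and its solution is

$$
\mathbf z(\mathbf p)=\underset{\mathbf z\text{ admissible}}{\arg\max}\ \sum_sU_s(x_s)+\mu\sum_j\ln z_j-\mathbf p^T\mathbf{Hz}, \tag{4}
$$

$$
y_l(\mathbf p)=\begin{cases}c_l-w_l/p_l,&p_l>w_l/c_l,\\[2pt] 0,&p_l\le w_l/c_l.\end{cases} \tag{5}
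$$

Put

$$
M=\max_sM_s,\qquad \bar c=\max_l\frac{c_l^2}{w_l},\qquad K=\bar c+\frac{M^2\|\mathbf H\|^2}{\mu}. \tag{6}
$$

**Lemma 1.** *Under condition C, let $\mathbf p\ge\mathbf 0$ and $\mathbf u=\mathbf u(\mathbf p)$. Every $\mathbf u'\in\Omega$ satisfies*

$$
L(\mathbf u',\mathbf p)\le D(\mathbf p)-\frac{\|\mathbf g(\mathbf u')-\mathbf g(\mathbf u)\|^2}{4K}. \tag{7}
$$

**Proof.** For $a,a'\in(0,b]$, the inequality $-\ln(1-r)\ge r$ gives

$$
2\ln\frac{a+a'}2-\ln a-\ln a'=-\ln\left(1-\frac{(a'-a)^2}{(a'+a)^2}\right)\ge\frac{(a'-a)^2}{4b^2}. \tag{8}
$$

Apply (8) to each barrier term in (1), with $b=M$ for $z_j$ and $b=c_l$ for $c_l-y_l$. The other terms of $L$ are concave, and $L(\mathbf u,\mathbf p)=D(\mathbf p)$. Hence

$$
2D(\mathbf p)\ge 2L\left(\frac{\mathbf u+\mathbf u'}2,\mathbf p\right)\ge D(\mathbf p)+L(\mathbf u',\mathbf p)+\frac Q4,
$$

where $Q=\mu\|\mathbf z'-\mathbf z\|^2/M^2+\|\mathbf y'-\mathbf y\|^2/\bar c$. By the Cauchy–Schwarz inequality,

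$$
\|\mathbf g(\mathbf u')-\mathbf g(\mathbf u)\|^2\le\big(\|\mathbf H\|\,\|\mathbf z'-\mathbf z\|+\|\mathbf y'-\mathbf y\|\big)^2\le KQ,
$$

and (7) follows. □

In words, changing the excess load away from that of the best allocation costs at least a quadratic amount of net benefit.

## 4 Distributed Algorithm and Its Convergence

We now state the algorithm and apply Lemma 1 to two consecutive iterates.

### 4.1 Distributed Algorithm

Given a stepsize $\beta>0$ and prices $\mathbf p(0)\ge\mathbf 0$, the algorithm [1, (15)–(17)] is

$$
\mathbf u(t)=\mathbf u(\mathbf p(t)),\qquad \mathbf g(t)=\mathbf g(\mathbf u(t)),\qquad \mathbf p(t+1)=[\mathbf p(t)+\beta\mathbf g(t)]^+, \tag{9}
$$

where $[\cdot]^+$ replaces negative entries by zero. Each source solves its own part of (4), and each link evaluates (5) and updates its own price.

The rate limits of condition C1 are not displayed in [1, (16)]. We include them in (4), since otherwise that rule has no maximizer at the permitted starting point $\mathbf p(0)=\mathbf 0$. Section 5.3 covers the rule without limits as well.

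### 4.2 Convergence Analysis

**Theorem 2.** *Assume condition C, and let $0<\beta<1/K$. For any $\mathbf p(0)\ge\mathbf 0$, every limit point $(\mathbf z^*,\mathbf p^*)$ of $(\mathbf z(t),\mathbf p(t))$ is primal-dual optimal. That is, $(\mathbf z^*,\mathbf{Hz}^*)$ solves (2), and $\mathbf p^*$ minimizes $D$.*

**Proof.** If $y_l(t)>0$, then (5) and $\beta<1/\bar c$ give

$$
p_l(t)>w_l/c_l>\beta c_l>\beta y_l(t).
$$

Thus $\mathbf p(t)-\beta\mathbf y(t)\ge\mathbf 0$, and the update is simply $\mathbf p(t+1)=\mathbf p(t)+\beta\mathbf g(t)$.

Write $\mathbf e=\mathbf g(t+1)-\mathbf g(t)$. By Lemma 1,

$$
\begin{aligned}
D(\mathbf p(t+1))&=L(\mathbf u(t+1),\mathbf p(t))-\beta\,\mathbf g(t)^T\mathbf g(t+1)\\
&\le D(\mathbf p(t))-\frac{\|\mathbf e\|^2}{4K}-\beta\,\mathbf g(t)^T\mathbf e-\beta\|\mathbf g(t)\|^2\\
&\le D(\mathbf p(t))-\beta(1-\beta K)\|\mathbf g(t)\|^2,
\end{aligned} \tag{10}
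$$

where the last step is $\|\mathbf e+2\beta K\mathbf g(t)\|^2\ge0$.

Suppose that $(\mathbf z(t_k),\mathbf p(t_k))\to(\mathbf z^*,\mathbf p^*)$. Since (5) is continuous, $\mathbf u(t_k)$ tends to $\mathbf u^*=(\mathbf z^*,\mathbf y(\mathbf p^*))$. For every $\mathbf u\in\Omega$,

$$
L(\mathbf u,\mathbf p(t_k))\le D(\mathbf p(t_k))=f(\mathbf u(t_k))-\mathbf p(t_k)^T\mathbf g(t_k). \tag{11}
$$

The left side converges, so the nonincreasing sequence $D(\mathbf p(t))$ is bounded below. Then (10) forces $\mathbf g(t)\to\mathbf 0$. By (11), $f(\mathbf u(t_k))$ is also bounded below, so $\mathbf u^*\in\Omega$ by compactness.

In the limit we obtain $\mathbf g(\mathbf u^*)=\mathbf 0$ and $L(\mathbf u,\mathbf p^*)\le f(\mathbf u^*)$ for all $\mathbf u\in\Omega$. Thus $\mathbf u^*=(\mathbf z^*,\mathbf{Hz}^*)$ is feasible and $D(\mathbf p^*)\le f(\mathbf u^*)$, so both are optimal. □

This proves [1, Theorem 4] in full. The threshold $1/K$ does not depend on the initial prices, and the argument applies whether or not the rate limits are active.

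## 5 Consequences and Stepsize Range

Nothing in this section is needed for Theorem 2. We draw two further conclusions from (10), remove the rate limits, and examine the threshold.

### 5.1 Convergence of the Entire Sequence

**Corollary 3.** *Under the assumptions of Theorem 2, if (2) is feasible, then $(\mathbf z(t),\mathbf p(t))$ converges to a primal-dual optimal pair. Otherwise $\|\mathbf p(t)\|\to\infty$.*

**Proof.** In the feasible case we use the standard bound on prices from a strictly feasible point. Slightly raising the effective capacities of a feasible allocation gives $\mathbf u^\circ\in\Omega$ with every $g_l(\mathbf u^\circ)<0$. By (10),

$$
f(\mathbf u^\circ)+\sum_lp_l(t)\,|g_l(\mathbf u^\circ)|\le D(\mathbf p(t))\le D(\mathbf p(0)).
$$

The prices are therefore bounded, as are the rates, and it suffices to show that the limit point is unique.

The solution $(\mathbf z^*,\mathbf y^*)$ of (2) is unique by strict concavity. If some path uses link $l$, then $y_l^*=(\mathbf{Hz}^*)_l>0$, and (5) forces $p_l^*=w_l/(c_l-y_l^*)$. On any other link, $p_l(t)$ is nonincreasing and hence converges.

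In the infeasible case, Theorem 2 rules out limit points. As the rates are bounded, $\|\mathbf p(t)\|\to\infty$. □

### 5.2 Barrier Parameters versus Link Prices

Inequality (10) also yields the other theorem of Xu et al. [1, Theorem 2]. Write $F(\mathbf z)=\sum_sU_s(x_s)+\mu\sum_j\ln z_j$.

**Corollary 4.** *Under condition C, let $\tilde{\mathbf p}$ minimize $D$, and let $(\tilde{\mathbf z},\tilde{\mathbf y})=\mathbf u(\tilde{\mathbf p})$.*

1. *The allocation $(\tilde{\mathbf z},\tilde{\mathbf y})$ solves (2) and satisfies $\tilde{\mathbf y}=\mathbf H\tilde{\mathbf z}$. Whenever $\tilde y_l>0$, we have $\tilde p_l=w_l/(c_l-\tilde y_l)$.*
2. *If such pairs $(\tilde{\mathbf z},\tilde{\mathbf p})$ tend to $(\bar{\mathbf z},\bar{\mathbf p})$ along a sequence $\mathbf w\to\mathbf 0$ with $\mu$ fixed, then $\bar{\mathbf z}$ maximizes $F$ over admissible $\mathbf z$ with $\mathbf{Hz}\le\mathbf c$, and $\bar{\mathbf p}$ is a corresponding multiplier.*

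**Proof.** 1) Start (9) at $\tilde{\mathbf p}$ with $0<\beta<1/K$. Since $D$ cannot decrease, (10) gives $\mathbf H\tilde{\mathbf z}=\tilde{\mathbf y}$. Hence $D(\tilde{\mathbf p})=f(\tilde{\mathbf z},\tilde{\mathbf y})$, which proves optimality. The price formula is (5).

2) By part 1, (4), and (5), for every admissible $\mathbf z$ and every $l$,

$$
\mathbf H\tilde{\mathbf z}\le\mathbf c,\qquad 0\le\tilde p_l\,(\mathbf c-\mathbf H\tilde{\mathbf z})_l\le w_l,\qquad F(\mathbf z)-\tilde{\mathbf p}^T\mathbf{Hz}\le F(\tilde{\mathbf z})-\tilde{\mathbf p}^T\mathbf H\tilde{\mathbf z}.
$$

The last inequality keeps $F(\tilde{\mathbf z})$ bounded below, so $\bar{\mathbf z}$ is admissible. In the limit, $\mathbf H\bar{\mathbf z}\le\mathbf c$ and $\bar{\mathbf p}^T(\mathbf c-\mathbf H\bar{\mathbf z})=0$. Moreover, $F(\mathbf z)+\bar{\mathbf p}^T(\mathbf c-\mathbf{Hz})\le F(\bar{\mathbf z})$ for all admissible $\mathbf z$. These relations prove the claim. □

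### 5.3 Sources without Rate Limits

If the sources may choose any positive rates, the prices eventually enforce a limit of their own.

**Proposition 5.** *Replace condition C by the assumption that each $I_s=(0,\infty)$ and each $U_s$ is concave, nondecreasing, and differentiable. There is $\beta_0>0$, independent of $\mathbf p(0)$, with the following property. If $0<\beta<\beta_0$ and (4) has a solution at $\mathbf p(0)\ge\mathbf 0$, then (9) is defined for all $t$ and converges to a primal-dual optimal pair.*

**Proof.** Let $\lambda_s=\lim_{x\to\infty}U_s'(x)$. For $j\in s$, put $\rho_j=(\mathbf H^T\mathbf p)_j-\lambda_s$ and $C_j=(\mathbf H^T\mathbf c)_j$. A solution of (4) satisfies $\rho_j=U_s'(x_s)-\lambda_s+\mu/z_j$, and therefore

$$
\frac{\mu}{z_j}\le\rho_j\le U_s'(z_j)-\lambda_s+\frac{\mu}{z_j}. \tag{12}
$$

In particular, all $\rho_j$ are positive. Conversely, if all $\rho_j$ are positive, then (4) has a solution. Indeed, $U_s(x)-\lambda_sx$ is nondecreasing and is $o(x)$ as $x\to\infty$, so the objective of (4) has compact superlevel sets.

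Every link of path $j$ has $g_l(t)\ge z_j(t)-c_l$. By (9) and (12),

$$
\rho_j(t+1)\ge\rho_j(t)+\beta\left(\frac{\mu}{\rho_j(t)}-C_j\right).
$$

Take $\beta\le\min_j\mu/(4C_j^2)$. If $\rho_j(t)\le\mu/(2C_j)$, then $\rho_j$ rises by at least $\beta C_j$. Otherwise $\rho_j(t+1)\ge\mu/(4C_j)$. Thus the iteration is always defined, and $\rho_j(t)\ge\mu/(4C_j)$ for all large $t$.

The right side of (12) tends to zero as $z_j\to\infty$. Hence there is an $M$, independent of $\beta$ and $\mathbf p(0)$, such that eventually all $x_s(t)\le M$. From then on, the iterates agree with those for the intervals $I_s=(0,M]$. That problem is feasible, because the rates may be arbitrarily small.

If also $\beta<1/K$ for this $M$, Corollary 3 gives a limit $(\mathbf u^*,\mathbf p^*)$ in which $\mathbf u^*$ is an allocation and $\mathbf g(\mathbf u^*)=\mathbf 0$. Each $\mathbf u(t)$ maximizes $L(\cdot,\mathbf p(t))$ without rate limits, so (11) holds for all allocations of the unrestricted problem. Passing to the limit proves optimality for that problem. □

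### 5.4 Selecting the Stepsize

Theorem 2 extends to $\beta<2/K$ with one more limit. The function $\ln a+a^2/(2b^2)$ is concave on $(0,b]$. Using $(1-\theta)\mathbf u+\theta\mathbf u'$ in place of the midpoint therefore gives

$$
D(\mathbf p)\ge(1-\theta)D(\mathbf p)+\theta L(\mathbf u',\mathbf p)+\theta(1-\theta)\frac Q2,\qquad 0<\theta<1.
$$

Dividing by $\theta$ and letting $\theta\to0$ replaces $4K$ by $2K$ in (7). The coefficient in (10) becomes $\beta(1-\beta K/2)$. The projection remains inactive, since $y_l(\mathbf p)\le c_l^2p_l/(4w_l)$ by the arithmetic-geometric mean inequality.

Our threshold is of order $\mu$ as $\mu\to0$, and in general this cannot be avoided. Take one source with $U(x)=\ln x$ on $[1/2,2]$ and two disjoint one-link paths of capacity 1. Set

$$
a=1+\tfrac32\mu,\qquad b=1+3\mu,\qquad w_1=w_2=\frac{ab}{a+b}.
$$

At prices $(a,b)$, the source chooses $\mathbf z=(2/3,1/3)$, because these rates satisfy $1/(z_1+z_2)+\mu/z_j=p_j$. By (5), $\mathbf y=(a,b)/(a+b)$. Hence

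$$
\mathbf g=(\delta,-\delta),\qquad \delta=\frac23-\frac a{a+b}>\frac16.
$$

With $\beta=(b-a)/\delta<9\mu$, the next prices are $(b,a)$. By symmetry, the algorithm alternates between these two states forever. Neither state is optimal, since the unique optimal allocation is symmetric.

The proof in [1] allows $\beta<2/(\bar c+\bar\alpha\bar L\bar R)$, with the constants defined in [1, Lemma 3]. In this example they are

$$
\bar c<2,\qquad \bar L=2,\qquad \bar R=1,\qquad \bar\alpha=\frac{2(2+4\mu)}{1/2+\mu^2/4}<8+16\mu.
$$

For $\mu=0.01$, that threshold exceeds $0.1$, whereas the cycle occurs at a stepsize below $0.09$. The explicit constant in [1] is therefore incorrect. The statement of [1, Theorem 4] asks only for a sufficiently small stepsize, and it holds by Theorem 2.

## 6 Conclusion and Future Work

We proved the convergence theorem underlying LBMP from a midpoint inequality for the logarithm and one completed square. For positive barrier parameters and concave continuous utilities on bounded rate intervals, the argument gives an explicit stepsize. When the problem is feasible, it also gives convergence of the entire sequence.

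Like the original theorem, these results concern exact, synchronous updates. They do not cover the packet-level protocol of [1, Section 4.3], in which feedback is delayed and sources adjust their rates gradually. Whether a similarly short argument applies to that protocol is a natural next question.

## References

[1] K. Xu, H. Liu, J. Liu, and J. Zhang, "LBMP: A Logarithm-Barrier-Based Multipath Protocol for Internet Traffic Management," *IEEE Trans. Parallel and Distributed Systems*, vol. 22, no. 3, 2011, doi:10.1109/TPDS.2010.95.

[2] F. Kelly, A. Maulloo, and D. Tan, "Rate Control for Communication Networks: Shadow Prices, Proportional Fairness and Stability," *J. Operational Research Soc.*, vol. 49, no. 3, pp. 237-252, 1998.

[3] S.H. Low and D.E. Lapsley, "Optimization Flow Control, I: Basic Algorithm and Convergence," *IEEE/ACM Trans. Networking*, vol. 7, no. 6, pp. 861-874, 1999.

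[4] X. Lin and N.B. Shroff, "Utility Maximization for Communication Networks with Multipath Routing," *IEEE Trans. Automatic Control*, vol. 51, no. 5, pp. 766-781, 2006.

[5] H. Han, S. Shakkottai, C.V. Hollot, R. Srikant, and D. Towsley, "Multi-Path TCP: A Joint Congestion Control and Routing Scheme to Exploit Path Diversity in the Internet," *IEEE/ACM Trans. Networking*, vol. 14, no. 6, pp. 1260-1271, 2006.

[6] S. Athuraliya and S.H. Low, "Optimization Flow Control with Newton-Like Algorithm," *Telecommunication Systems*, vol. 15, pp. 345-358, 2000.

[7] D.P. Bertsekas, *Nonlinear Programming*, second ed. Athena Scientific, 1999.

[8] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle, "An $O(1/k)$ Gradient Method for Network Resource Allocation Problems," *IEEE Trans. Control of Network Systems*, vol. 1, no. 1, 2014.

[9] H. Yu and M.J. Neely, "On the Convergence Time of Dual Subgradient Methods for Strongly Convex Programs," arXiv:1503.06235.

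[10] H. Uzawa, "Iterative Methods for Concave Programming," in K.J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford Univ. Press, 1958.

[11] P.G. Ciarlet, *Introduction to Numerical Linear Algebra and Optimisation*, ch. 9. Cambridge Univ. Press, 1989.
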